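# The Price of a Ranking: Checksums and a Sharp Accuracy Threshold for OOD Detection with Linear Heads on Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

*Ranking-based* out-of-distribution (OOD) detectors examine the order of a classifier's non-target classes. Denipitiyage et al. explain their success through semantic "dark knowledge", and observe that strengthening the ranking can cost in-distribution (ID) accuracy. We ask how much a ranking can reveal, and what must be paid for it. We study linear heads in their isotropic Gaussian feature model, with $L\to\infty$ classes, signal-to-noise ratio $m$, and local features carrying at least a constant share of each class mean.

First, suppose $m\le L^{1/50}$. If the Bayes logits are centred within random groups of classes, then with high probability the resulting *ranking alone determines every Bayes logit* up to vanishing error. It asymptotically matches the best logit-based detector at $1+o(1)$ times the Bayes ID error, even when the classes share no features.

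Second, suppose $m^2/\log L\to\infty$, $m^2/L\to\kappa$, and shared features are weak. Then vanishing detection error from the ranking alone costs a factor of exactly $(1+e^{\kappa/2})/2$ in ID error. No affine head pays less, however it is trained, and group centring attains this factor for every finite $\kappa$.

## 1. Introduction

A classifier can be confident on an OOD sample while ordering its other classes in an unusual way. Ranking-based detectors exploit this signal [2, 3]. Denipitiyage et al. [1] relate them to knowledge distillation (KD), and introduce a Plackett–Luce loss (PL-KD) that empirically eases their conflict with ID accuracy. They also propose a generative model in which self-distillation, to first order, improves the separation of non-target logit gaps. The improvement comes from features shared between related classes.

This leaves open how far the approach can go. A ranking discards the logit values, so one might expect it to be weaker than the best score computed from those values. It is also unclear whether a sufficiently good loss can always avoid a cost in accuracy.

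We answer both questions for linear heads in the model of [1], with $L\to\infty$ and non-negligible local features (Assumptions 1–2). Our results are as follows.

**(i)** We construct a head whose ranking asymptotically attains the ROC curve of the best logit-based detector, at $1+o(1)$ times the Bayes ID error (§3). This holds for any class similarities when the signal-to-noise ratio satisfies $m\le L^{1/50}$. The construction imposes *checksums* on the logits.

**(ii)** We show that no ridge-regularised linear student of the kinds considered in [1] can exceed that curve (§3). On some instances, the rankings produced by self-KD and instance-level PL-KD are exactly at chance, while ours has vanishing detection error.

**(iii)** For low noise and weak shared features, we determine the exact accuracy cost of vanishing detection error from a ranking (§4). The ID error must be multiplied by $(1+e^{\kappa/2})/2$, where $\kappa=\lim m^2/L$. The lower bound covers every affine head.

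## 2. Background and related work

### 2.1 Ranking-based OOD detection

ExCeL [3] combines the maximum logit with a class-rank signature. RankOOD [2] trains a classifier to follow a canonical ranking for each class. PL-KD [1] uses the teacher's distribution over rankings, and a related listwise distillation loss appears in [4]. The scores used in [1–3] also read logit values. We isolate the information in the ranking itself, which is the signal that the theory in [1, §5] seeks to explain.

### 2.2 The generative model

We restate Assumptions 1–5 of [1], measuring features in units of the noise standard deviation.

**Assumption 1 (Feature model).** For $i\in[L]$, let
$$
\mu_i=t_i\mu_{\rm b}^{(i)}+s_{ii}\mu_{\rm s}^{(i)}+\sum_{j\ne i}s_{ij}\mu_{\rm g}^{(i,j)},
\qquad
\nu_i=\beta s_{ii}\mu_{\rm s}^{(i)}.
$$
The background, local and global directions are orthonormal, subject to $\mu_{\rm g}^{(i,j)}=\mu_{\rm g}^{(j,i)}$. Further, $s_{ij}=s_{ji}$ and $\|\mu_i\|=m>0$. For a uniform (latent) class $y$, ID features are $x\sim\mathcal N(\mu_y,I)$ and OOD features are $x\sim\mathcal N(\nu_y,I)$.

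All limits are along sequences of models with $L\to\infty$. We add one non-degeneracy condition.

**Assumption 2 (Local features).** The constant $\beta\in(0,1)$ is fixed, and $s_{ii}^2\ge c_0m^2$ for every $i$ and a fixed $c_0>0$.

Let $M=[\mu_1\ \cdots\ \mu_L]$. Define $S_{ij}=s_{ij}^2/m^2$ for $i\ne j$, and $S_{ii}=0$. The row sums of $S$ are at most $1-c_0$, so $c_0I\preceq I+S\preceq2I$. The Bayes classifier maximises the *Bayes logits* $u=M^\top x/m$. Given $y$,
$$
u\sim\mathcal N\big(m(I+S)e_y,\ I+S\big)\ \ \text{(ID)},\qquad
u\sim\mathcal N\big(\rho_ym\,e_y,\ I+S\big)\ \ \text{(OOD)},
\tag{1}
$$
where $\rho_y=\beta s_{yy}^2/m^2\in[\beta c_0,\beta]$. In both cases $\|\mathbb Eu\|_1\le2m$.

### 2.3 Measuring accuracy and detection

An *affine head* has logits $f(x)=W^\top x+b$, with ties broken uniformly at random. A *ranking detector* is a possibly randomised test that sees only the ordering of these logits. With ID samples as positives, define
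$$
R(f)=\frac{\operatorname{err}(f)}{\operatorname{err}(u)}\ge1,
\qquad
\operatorname{Adv}(f)=\sup_{\text{ranking detectors}}(\mathrm{TPR}-\mathrm{FPR}),
$$
where $\operatorname{err}$ is the ID misclassification error. The advantage is the total variation distance between the ID and OOD rankings. It is $0$ at chance and $1$ for perfect detection.

We write $\varphi$ for the standard normal density and $Q$ for its upper tail.

## 3. A ranking can carry all of the logits

### 3.1 Group centring as a checksum

Partition the classes into $k$ groups of size $n=\lfloor L/k\rfloor$ or $n+1$. Let $G(i)$ be the group containing $i$. The *group-centred head* is the linear head
$$
f_i=u_i-\frac1{|G(i)|}\sum_{j\in G(i)}u_j.
$$
On every input it satisfies the checksum
$$
f_i=-\sum_{j\in G(i)\setminus\{i\}}f_j.\tag{2}
$$

The rank of a typical logit reveals its value, because the bulk of the logits has a nearly Gaussian histogram. The rank of the largest logit says little about its value. Equation (2) supplies that value from the ranks of its groupmates.

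Formally, let $r_i=\#\{j:f_j>f_i\}$. Define the normal scores $a_r=Q^{-1}(r/L)$ for $1\le r<L$, and set $a_0=0$. Call class $i$ *extreme* if $\min\{r_i,L-r_i\}<L^{1/10}$. Our decoder is
$$
\hat u_i=
\begin{cases}
-\sum_{j\in G(i)\setminus\{i\}}a_{r_j}&\text{if }i\text{ is extreme},\\[2pt]
a_{r_i}&\text{otherwise}.
\end{cases}\tag{3}
$$
It uses only the ranking and the partition.

**Theorem 1.** *Under Assumptions 1–2, suppose $m\le L^{1/50}$. Let $f$ be group-centred with a uniformly random partition into $k=\lceil L^{9/10}\rceil$ groups as above.*

*(a) $R(f)\to1$, uniformly over the partition.*

*(b) For both ID and OOD samples, $\|\hat u-u\|_\infty\le L^{-1/25}$ with probability $1-o(1)$ over the partition and the sample.*

*(c) With probability $1-o(1)$ over the partition, every test based on $u$ has a counterpart among the ranking detectors for $f$ with the same TPR and FPR up to $o(1)$. The error is uniform over tests.*

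Part (b) recovers the MaxLogit, energy and LogitGap scores from the ranking. Part (c) includes the likelihood-ratio test on $u$, with the model parameters known to both detectors. The theorem covers $m\asymp\sqrt{\log L}$, the scale at which classification passes from impossible to reliable. We have not optimised the exponents.

### 3.2 On the limits of distillation

The benchmark in Theorem 1(c) is also a ceiling for ridge-regularised linear heads trained with the objectives of [1].

**Proposition 2.** *Under Assumption 1, let $W$ minimise*
$$
\mathbb E_{\rm id}\,\ell(y,u,W^\top x)+\lambda\|W\|_F^2,
$$
*where $\lambda>0$, the objective is finite at $W=0$, and $\ell\ge0$ is convex in its last argument.*

*(a) The logits $W^\top x$ are a function of $u$.*

*(b) If also $S=0$, all $s_{ii}$ are equal, and $\ell$ is invariant under relabelling the classes in all three arguments, then $\operatorname{Adv}(W^\top x)=0$.*

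Part (a) applies to the one-hot teacher, and hence to its self-KD, RankOOD and PL-KD students. Under the hypotheses of Theorem 1, no score computed from their real-valued logits asymptotically beats the group-centred ranking.

Part (b) applies to the teacher, self-KD, and the instance-level versions of RankOOD and PL-KD, with any temperatures and label weight. Consider these instances with $\sqrt{\log L}\ll m\le L^{1/50}$. Thresholding $\max_i u_i$ has vanishing error, so Theorem 1 gives $\operatorname{Adv}(f)\to1$. Thus **optimal ranking-based detection does not require dark knowledge**.

The pairwise separation studied in [1] does not register this effect. In the same example, the ID and OOD means of every non-target gap differ by only $O(m/n)=o(1)$ standard deviations. The signal lies in a sum of many non-target logits whose noise cancels.

**Relation to existing work.** Normal scores are classical in rank testing [7], and decoding ranks into typical order statistics underlies permutation source codes [5]. The closest idea to (2) is frame permutation quantisation [6], which reconstructs a vector from the ordering of redundant linear measurements. Here no measurements can be added, the outlying coordinates must be recovered individually, and the ordering must remain an accurate classifier. MOS [8] also groups classes, but uses semantic groups and softmax values. Detectors such as ViM [9] read features outside the span of the logits, and fall outside the comparison in Theorem 1(c).

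## 4. The price of ranking-based detection

We now let $m$ grow faster, and ask when an informative ranking must cost accuracy. Strong shared features can make the Bayes ranking informative already. We therefore consider the case raised in [1, §5.2], where noise drowns out the similarity signal.

**Assumption 3 (Low noise, weak shared features).**
$$
\frac{m^2}{\log L}\to\infty,\qquad
\max_{i\ne j}|s_{ij}|=O(1),\qquad
\max_i\sum_{j\ne i}s_{ij}^2=o\big(\min\{m^2,L\}\big).
$$

For example, each class may share features of noise-level strength with a bounded number of other classes.

**Theorem 3.** *Under Assumptions 1–3, suppose $m^2/L\to\kappa\in[0,\infty]$. Let*
$$
R_\kappa=\frac{1+e^{\kappa/2}}2.
$$

*(a) If $\kappa<\infty$, there are group-centred heads with $\operatorname{Adv}(f)\to1$ and $R(f)\to R_\kappa$. If $0<\kappa<\infty$, any partition into two halves works.*

*(b) If $\kappa>0$, every sequence of affine heads with $\limsup R(f)\le\bar R<R_\kappa$ satisfies*
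$$
\limsup\operatorname{Adv}(f)\le1-2Q\!\left(\frac{\sqrt{\log\bar R}}{1-\theta}\right)<1,
\qquad
\theta=\sqrt{\frac{2\log(2\bar R-1)}{\kappa}}<1.
$$
*For $\kappa=\infty$, read $R_\kappa=\infty$ and $\theta=0$.*

Taking $\bar R=1$ gives a dichotomy under these assumptions. If $m^2=o(L)$, asymptotically Bayes accuracy is compatible with perfect ranking-based detection. If $\kappa>0$, **every affine head with $1+o(1)$ times the Bayes error has a ranking that is asymptotically at chance**. No change of loss can avoid this. When $\kappa=\infty$, even a 5% FPR at 95% TPR requires more than 14 times the Bayes error.

The constant $R_\kappa$ has a direct interpretation. Centring two halves preserves the decision boundaries within each half. For the other half of the class pairs, it multiplies the confusion probability by $e^{\kappa/2}$.

Conversely, a head with bounded $R$ can shift its non-target logits by only a bounded total amount, on average over classes. To detect perfectly, it must make their noise covariance nearly singular. The proof shows that a balanced two-group checksum is an asymptotically cheapest way to do so.

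**Relation to existing work.** The analysis in [1] computes mean logits and pairwise separations for two particular heads. Theorem 3 bounds detection error over all affine heads and ranking detectors. Zhang et al. [10] study a different conflict, between detection objectives and OOD generalisation. Franc et al. [11] show that the Bayes classifier remains optimal when the rejection rule is a separate function of the input. Our trade-off arises because one ordering serves both tasks. We know of no earlier sharp threshold for this problem.

## 5. Conclusion and future work

In the many-class model of [1], checksums let a ranking match the best logit-based detector at moderate signal-to-noise ratios. With low noise and weak shared features, they attain the smallest possible accuracy cost of perfect ranking-based detection.

These results are asymptotic, concern linear heads on fixed features, and have not been tested on trained networks. The cost in Theorem 3 is relative: for $\kappa>0$, the Bayes error is itself exponentially small. The exact best advantage for $1<\bar R<R_\kappa$ remains open, as does the price under strong shared features.

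# Supplementary Material

Throughout, "w.h.p." means with probability $1-o(1)$. All error terms are uniform over class indices. The Gaussian facts (G1)–(G2) and Lemmas 4–7 are in Appendix B.

## A. Proofs of main results

### A.1 Proof of Theorem 1

Here $n\sim L^{0.1}$. Write $f=(I-P)u$, where $P$ averages within groups.

**Part (a).** Fix an ID class $y$. Let $\mathcal B=\{v:v_y\le\max_{j\ne y}v_j\}$, and write $\Pr(u\in\mathcal B)=Q(t)$. Comparing $u_y$ with one other logit gives $Q(t)\ge Q(m)$, so $t\le m$.

Set $\epsilon=2m/n+2\sqrt{(m^2+3\log L)/n}$. Lemma 5 and a union bound give
$$
\Pr(\|Pu\|_\infty>\epsilon)\le2e^{-m^2}L^{-2}=o(Q(m)).
$$
Outside this event, an error by $f$ implies $u-2\epsilon e_y\in\mathcal B$. This translation has Mahalanobis length $D\le2\epsilon/\sqrt{c_0}$. By (G2) and then (G1),
$$
\Pr(u-2\epsilon e_y\in\mathcal B)\le Q(t-D)\le Q(t)\,e^{(1+m)D}.
$$
Since $(1+m)D=O(L^{-0.01})$, averaging over $y$ proves (a).

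**Part (b).** Fix $y$ and either law in (1). Let $\tau_i$ be the standard deviation of $f_i$. Define $\tau$ by $\tau^{-1}=L^{-1}\sum_i\tau_i^{-1}$, and put $g=f/\tau$. Lemma 5 gives $\tau=1+O(1/n)$ and, w.h.p.,
$$
\|g-u\|_\infty=O\!\left(\frac{m+\sqrt{\log L}}n+\sqrt{\frac{\log L}n}\right)\le L^{-0.045}.\tag{4}
$$

*Counts.* For $\alpha\in(0,1)$, define $h_\alpha$ by $LQ(h_\alpha)=L^\alpha$. Then $h_\alpha\sim\sqrt{2(1-\alpha)\log L}$. For $0\le t\le h_{0.09}$,
$$
\mathbb E\,\#\{i:g_i>t\}
=\sum_iQ(t\tau/\tau_i)+O(m)
=LQ(t)\left(1+O\!\left(\frac{\log^2L}{n^2}\right)\right)+O(m).
$$
The first equality uses $\|\mathbb Ef\|_1\le4m$. For the second, expand in $\tau/\tau_i-1=O(1/n)$. The linear terms sum to zero, and each remainder is $O(t^3\varphi(t)/n^2)$, which (G1) bounds as stated. The same estimate holds for $\#\{i:g_i\le-t\}$.

Since $m\le\sqrt{LQ(t)}$, Lemma 4 shows that w.h.p., for all these $t$, both counts equal $LQ(t)(1+O(\gamma(t)))$, where
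$$
\gamma(t)=\log^2L\,\big(L^{-0.2}+(LQ(t))^{-1/2}\big).
$$
If $0\le g_j\le h_{0.09}$, taking $t=g_j$ gives $Q(a_{r_j})=Q(g_j)(1+O(\gamma(g_j)))$. If $-h_{0.09}\le g_j<0$, use the second count and $Q(-a_{r_j})=(L-r_j)/L$. The derivative of $-\log Q$ is bounded away from zero on $[-1,\infty)$. Hence
$$
|a_{r_j}-g_j|=O(\gamma(|g_j|))\qquad\text{whenever }|g_j|\le h_{0.09}.\tag{5}
$$

*Non-extreme classes.* Each tail beyond $h_{0.09}$ contains at most $2L^{0.09}$ classes. Thus a non-extreme class has $|g_i|\le h_{0.09}$, and (5) gives $|\hat u_i-g_i|=O(L^{-0.045}\log^2L)$.

*Extreme classes.* Let $H_\alpha=\{j:|u_j|\ge h_\alpha\}$. The counts show that an extreme class has $|g_i|\ge h_{0.11}$, so it lies in $H_{0.12}$ by (4). From (1), $\mathbb E|H_\alpha|\le2L^\alpha+2m$. Markov's inequality gives $|H_{0.12}|\,|H_{0.5}|\le L^{0.7}$ w.h.p.

The partition is independent of $u$, and two given classes share a group with probability at most $n/(L-1)=O(L^{-0.9})$. So w.h.p. no class in $H_{0.12}$ has another member of its group in $H_{0.5}$. By (4), every groupmate $j$ of an extreme class then has $|g_j|\le h_{0.4}$. Summing (5) and applying (2),
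$$
|\hat u_i-g_i|=O(nL^{-0.2}\log^2L)=O(L^{-0.1}\log^2L).
$$
Combining both cases with (4) proves (b).

**Part (c).** By (1), the log-likelihood ratio of $u$ is
$$
\Lambda(u)=\log\sum_ye^{mu_y-m^2/2}-\log\sum_ye^{\rho_ym((I+S)^{-1}u)_y-C_y}
$$
for constants $C_y$. The Neumann series gives $\|(I+S)^{-1}\|_{\infty\to\infty}\le1/c_0$. Thus $\Lambda$ is $O(m)$-Lipschitz in the sup norm.

Now use (b), $mL^{-1/25}\to0$, and Markov's inequality. There is $\epsilon\to0$ such that, for a $1-o(1)$ fraction of partitions, $|\Lambda(\hat u)-\Lambda(u)|\le\epsilon$ outside an event of probability at most $\epsilon$ under either law.

For $w\in(0,1)$, the test maximising $w\,\mathrm{TPR}-(1-w)\,\mathrm{FPR}$ thresholds $\Lambda(u)$ at $\log((1-w)/w)$. Substituting $\hat u$ loses the integral of $|w\,d\mathbb P_{\rm id}-(1-w)\,d\mathbb P_{\rm ood}|$ over the set where the decisions differ. The exceptional event contributes at most $\epsilon$. On the rest of that set, $\Lambda(u)$ is within $\epsilon$ of the threshold, so the contribution is at most $e^\epsilon-1$.

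The two sets of attainable (FPR, TPR) pairs are nested, compact and convex. Both contain $(0,0)$ and $(1,1)$, and both are symmetric about $(\tfrac12,\tfrac12)$. The preceding bound therefore controls their support functions in every direction. Their Hausdorff distance is $O(\epsilon)$. ∎

### A.2 Proof of Proposition 2

Write $W=W_\parallel+W_\perp$ relative to the column span of $M$. Under the ID law, $W_\perp^\top x$ has mean zero and is independent of $(y,u)$. By Jensen's inequality, deleting $W_\perp$ does not increase the expected loss. It strictly decreases the penalty unless $W_\perp=0$. This proves (a).

If $S=0$, we can therefore write $W^\top x=Au$ with $\|W\|_F=\|A\|_F$. The objective is strictly convex and invariant under conjugating $A$ by permutation matrices. Its minimiser is thus a linear combination of $I$ and $\mathbf1\mathbf1^\top$. Since $u$ is exchangeable under both mixture laws, both rankings are uniform. ∎

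### A.3 Proof of Theorem 3(a)

When $m\le L^{1/50}$, use Theorem 1. Indeed, $\max_i u_i/m$ is w.h.p. $1+o(1)$ for ID samples and at most $\beta+o(1)$ for OOD samples. Splitting into subsequences, it remains to treat $L^{1/50}<m=O(\sqrt L)$.

Take any partition as in §3.1 with $k=\max\{2,\lceil L/(m^2\log L)\rceil\}$. Then $n\le m^2\log L$ and $m^2/n\to2\kappa$. If $\kappa>0$, eventually $k=2$.

*Accuracy.* Fix an ID class $i$ and $j\ne i$. If they share a group, $f_i-f_j=u_i-u_j$. Otherwise, $d=P(e_i-e_j)$ has $\|d\|_\infty\le1/n$, $\|d\|_1=2$, $d_i\sim1/n$ and $\|d\|^2\sim2/n$. The row sums of $S$ tend to zero, so expanding $f_i-f_j=(e_i-e_j-d)^\top u$ gives
$$
\mathbb E(f_i-f_j)=m\Big(1-S_{ij}-\frac{1+o(1)}n\Big),\qquad
\operatorname{Var}(f_i-f_j)=2\Big(1-S_{ij}-\frac{1+o(1)}n\Big).
$$
The squared standardised margin is $(m^2-s_{ij}^2-2\kappa+o(1))/2$.

Put $q_0=Q(m/\sqrt2)$. By (G1), $\Pr(f_j>f_i)$ is $(1+o(1))q_0e^{s_{ij}^2/4}$ within a group, with an additional factor $e^{\kappa/2}$ across groups. By Assumption 3, the average of $e^{s_{ij}^2/4}-1$ over $i\ne j$ tends to zero. A union bound gives $\operatorname{err}(f)\le(R_\kappa+o(1))Lq_0$. Lemma 7 then gives $\limsup R(f)\le R_\kappa$.

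*Detection.* Fix $y$ and either law in (1). Set $T=2\sqrt{\log L}$ and $\zeta=(\log L)/m$. For $j\ne y$, Lemma 5 and Assumption 3 give $\mathbb Ef_j=O(1/m)$ and $\operatorname{Var}f_j=1+O(1/m^2)$. On $[-T,T]$, the density of $f_j$ is therefore $(1+O(\zeta))\varphi$. W.h.p. all these logits lie in $[-T,T]$, and $y$ is ranked first.

Let $A=G(y)\setminus\{y\}$, $p=|A|/(L-1)\le1/2$, and $c_j=\mathbf1[j\in A]-p$. The checksums give $\sum_{j\ne y}c_jf_j=-(1-p)f_y$. Also $\sum_{r=1}^{L-1}a_r=0$ and $|a_r|\le T$. Hence
$$
\hat u_y-(1-p)f_y
=\sum_{j\ne y}c_j(f_j-a_{r_j})
=\int_{-T}^T\sum_{j\ne y}c_j\big(\mathbf1[f_j>t]-\mathbf1[a_{r_j}>t]\big)\,dt.\tag{6}
$$

Let $N(J)$ count the non-target logits in an interval $J$, and let $N_A(J)$ count those indexed by $A$. Work on the event that Lemma 4 holds for both families.

For each $t$, the two indicators in (6) select initial segments of the non-target ranking. Both segments have size $LQ(t)+O(\zeta L)$, since $\sqrt{L\log L}=O(\zeta L)$. Their difference consists of the classes whose logits lie in some interval $J\subseteq[-T,T]$ with $N(J)=O(\zeta L)$. The integrand in (6) is $\pm(N_A(J)-pN(J))$.

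Lemma 4 implies that $\int_J\varphi=O(\zeta)$. It then shows that both $N_A(J)$ and $pN(J)$ equal
$$
|A|\int_J\varphi+O\big(\zeta^2n+\sqrt{\zeta n\log L}+\log L\big).
$$
As $n\le m^2\log L$ and $m>L^{1/50}$, (6) is $O(\sqrt m\log^2L)=o(m)$.

Thus $\hat u_y/((1-p)m)$ is w.h.p. $1+o(1)$ for ID samples and $\rho_y+o(1)$ for OOD samples. The detector takes $y$ to be the top-ranked class and thresholds this statistic at $(1+\beta)/2$. This proves $\operatorname{Adv}(f)\to1$.

Finally, $\liminf R(f)\ge R_\kappa$. This is immediate for $\kappa=0$, and otherwise follows by applying part (b) to subsequences. ∎

### A.4 Proof of Theorem 3(b)

Use the vectors $\omega_i,\Delta_i$ of Lemma 6, and normalise the head as in Lemma 7. With $\eta=\sqrt{\log L}/m$, write
$$
w_i=\alpha_i\omega_i+v_i,\qquad v_i\perp\omega_i,\qquad V=[v_1\ \cdots\ v_L].
$$
Then $\alpha_i=1+O(\eta)$ and $\|v_i\|=O(\eta)$. Since $\sum_iv_i=-\sum_i(\alpha_i-1)\omega_i$, the mean $\bar v$ satisfies $m^2\|\bar v\|^2=O(\log L/L)$. We use $\operatorname{avg}$ for the average over all ordered pairs $(i,j)$.

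*Step 1: accuracy bounds $\|V\|_F$.* The component of $w_i-w_j$ orthogonal to $\omega_i$ and $\omega_j$ has squared length
$$
p_{ij}^2=\|v_i-v_j\|^2-\langle v_i,\omega_j\rangle^2-\langle v_j,\omega_i\rangle^2.
$$
By Lemma 6, the unit vector along $\mu_i-\mu_j$ is within $o(1/m)$ of the span of $\omega_i,\omega_j$. Hence $p_{ij}\le(\sqrt2+o(1))(\sin\vartheta_{ij}+o(1/m))$, with $\vartheta_{ij}$ as in Lemma 7. There is therefore a common $K=(1-o(1))m^2/8$ such that
$$
X_{ij}:=Kp_{ij}^2\le\tfrac14m^2\sin^2\vartheta_{ij}+o(1).
$$
Lemma 7 gives
$$
\operatorname{avg}e^{X_{ij}}\le\bar R+o(1).\tag{7}
$$

Write $X_{ij}=K\|v_i-v_j\|^2-E_{ij}$, where $E_{ij}\ge0$. Bessel's inequality gives $\operatorname{avg}E_{ij}=O(\log L/L)$. Also $\operatorname{avg}\|v_i-v_j\|^2=2\|V\|_F^2/L-2\|\bar v\|^2$. Applying Jensen's inequality to (7),
$$
\frac{m^2}L\|V\|_F^2\le4\log\bar R+o(1).\tag{8}
$$

*Step 2: accuracy bounds $\|V\|_{\rm op}$.* Choose a unit vector $\xi$ with $\|V^\top\xi\|=\|V\|_{\rm op}$. Put $z_i=\sqrt K\langle\xi,v_i-\bar v\rangle$ and $Z_{ij}=(z_i-z_j)^2$. Then $Z_{ij}=O(\log L)$, and by (8) the following average is bounded:
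$$
B:=\operatorname{avg}Z_{ij}=\frac{m^2}{4L}\|V\|_{\rm op}^2+o(1).
$$
Since the $z_i$ have mean zero,
$$
\operatorname{avg}Z_{ij}^2=\frac2L\sum_iz_i^4+6\Big(\frac1L\sum_iz_i^2\Big)^2\ge2B^2.
$$
Let $Y_{ij}=\min\{X_{ij},Z_{ij}\}\ge0$. Then $0\le Z_{ij}-Y_{ij}\le E_{ij}$, so
$$
\operatorname{avg}Y_{ij}=B-o(1),\qquad\operatorname{avg}Y_{ij}^2\ge2B^2-o(1).
$$

The function $\psi(t)=(e^t-1)/t$ is increasing and convex on $[0,\infty)$. Along any subsequence with $B\to B_0>0$, apply Jensen's inequality with weights proportional to $Y_{ij}$:
$$
\operatorname{avg}e^{Y_{ij}}-1
=\operatorname{avg}\big[Y_{ij}\psi(Y_{ij})\big]
\ge(\operatorname{avg}Y_{ij})\,\psi\!\left(\frac{\operatorname{avg}Y_{ij}^2}{\operatorname{avg}Y_{ij}}\right)
\ge\frac{e^{2B_0}-1}2-o(1).
$$
Comparison with (7) gives $2B_0\le\log(2\bar R-1)$. Therefore $\limsup\|V\|_{\rm op}\le\theta$. Since the $\omega_i$ are orthonormal,
$$
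\sigma_{\min}(W)\ge\min_i\alpha_i-\|V\|_{\rm op}\ge1-\theta-o(1).\tag{9}
$$

*Step 3: the top class gives no advantage.* Fix $y$. For $j\ne y$, the gap $f_y-f_j$ has variance $2+o(1)$. By Lemma 7, its ID mean is at least $(1-o(1))m$. By Lemma 6, its OOD mean is smaller by
$$
\langle w_y-w_j,\Delta_y\rangle=(1-\rho_y+o(1))m.
$$
Both means are at least $(\beta c_0-o(1))m\gg\sqrt{\log L}$. So $y$ is ranked first w.h.p. under both laws. On this event the ranking is a function of $(f_j)_{j\ne y}$.

*Step 4: the remaining logits give bounded advantage.* Given $y$, the vector $(f_j)_{j\ne y}$ is Gaussian with the same covariance under both laws. Its mean difference has entries $\alpha_j\langle\omega_j,\Delta_y\rangle+\langle v_j,\Delta_y\rangle$. By Lemma 6, the first terms have total Euclidean norm $o(1)$.

Deleting a column of $W$ cannot decrease its smallest singular value. By (9), the Mahalanobis distance between the two laws satisfies
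$$
D_y\le\frac{\|V^\top\Delta_y\|+o(1)}{1-\theta-o(1)}.
$$
Lemma 6 and (8) give
$$
\frac1L\sum_y\|V^\top\Delta_y\|^2\le(1+o(1))\frac{m^2}L\|V\|_F^2\le4\log\bar R+o(1).
$$
Thus $L^{-1}\sum_yD_y\le2\sqrt{\log\bar R}/(1-\theta)+o(1)$. By convexity of total variation, Step 3 and (G2),
$$
\operatorname{Adv}(f)\le\frac1L\sum_y\big(1-2Q(D_y/2)\big)+o(1).
$$
The function $D\mapsto1-2Q(D/2)$ is increasing and concave for $D\ge0$, which completes the proof. ∎

## B. Additional helper results

### B.1 Gaussian facts

We use the following standard facts.

**(G1)** As $t\to\infty$, $Q(t)\sim\varphi(t)/t$. The ratio $\varphi/Q$ is increasing on $\mathbb R$, and lies in $[t,1+t]$ for $t\ge0$. In particular, $Q(t)e^{t^2/2}$ is decreasing on $[0,\infty)$.

**(G2)** Two Gaussians with a common covariance and Mahalanobis distance $D$ have total variation distance $1-2Q(D/2)$. By the Neyman–Pearson lemma, an event of probability $Q(t)$ under one has probability at most $Q(t-D)$ under the other.

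**Lemma 4.** *Let $(X_i)$ be at most $L$ jointly Gaussian variables, with covariance at most $2I$ and variances at least $2/3$. Let $N(J)=\#\{i:X_i\in J\}$ and $\bar N(J)=\mathbb EN(J)$. There is an absolute constant $C$ such that, with probability at least $1-1/L$, every interval $J$ satisfies*
$$
|N(J)-\bar N(J)|\le C\Big(\sqrt{\bar N(J)\log L}+\log L\Big).
$$

*Proof.* We use [12, Theorem 1(i)]: if a Gaussian vector has covariance $\Sigma\preceq p\operatorname{diag}(\Sigma)$, then
$$
\mathbb E\prod_ih_i(X_i)\le\prod_i\big(\mathbb Eh_i(X_i)^p\big)^{1/p}
$$
for non-negative measurable $h_i$. Non-zero means can be absorbed into the $h_i$. Taking $p=3$ gives, for every real $t$,
$$
\mathbb Ee^{tN(J)}\le\exp\big(\bar N(J)(e^{3t}-1)/3\big).
$$
The right side is the moment generating function of three times a Poisson variable with mean $\bar N(J)/3$. Chernoff's bound gives the claim for a fixed interval, with failure probability at most $L^{-3}$.

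Divide the line into at most $L$ consecutive cells, each with $\bar N=1$. Take a union bound over the at most $L^2$ unions of consecutive cells. Any interval lies between two such unions, the smaller possibly empty, whose expected counts differ by at most $2$. ∎

### B.2 Properties of the generative model

**Lemma 5.** *Under Assumption 1, fix $y$ and either law in (1). Every group average of $u$ has mean at most $2m/n$ in absolute value, and variance at most $2/n$. The group-centred logits satisfy*
$$
\operatorname{Cov}f\preceq2I,\qquad\operatorname{Var}f_i=1+O(1/n),\qquad\|\mathbb Ef\|_1\le4m.
$$

*Proof.* The matrix $I+S$ is entrywise non-negative with row sums at most $2$. So the variance of a group average, and its covariance with any $u_i$, lie in $[0,2/n]$. The remaining claims follow because $\|\mathbb Eu\|_1\le2m$ and $P$ is both an orthogonal projection and an $\ell_1$ contraction. ∎

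**Lemma 6.** *Under Assumptions 1–3, let $\omega_1,\dots,\omega_L$ be the orthonormal columns of $\Omega=M(I+S)^{-1/2}/m$, and let $\Delta_i=\mu_i-\nu_i$. Then*
$$
\|\mu_i-m\omega_i\|=o(1),\qquad
\|\Omega^\top\Delta_i-(1-\rho_i)me_i\|=o(1),\qquad
\big\|[\Delta_1\ \cdots\ \Delta_L]\big\|_{\rm op}\le(1+o(1))m.
$$

*Proof.* The entries of $S$ are $O(1/m^2)$ and its row sums are $o(1)$. Hence $\|S\|_{\rm op}=o(1)$ and $\|Se_i\|=o(1/m)$. By the spectral theorem, $\|((I+S)^{\pm1/2}-I)e_i\|=O(\|Se_i\|)$. The first two claims now follow from
$$
\mu_i=m\Omega(I+S)^{1/2}e_i,\qquad
\Omega^\top\Delta_i=m(I+S)^{1/2}e_i-\rho_im(I+S)^{-1/2}e_i.
$$
The Gram matrix of the $\Delta_i$ has diagonal entries at most $m^2$ and off-diagonal part $m^2S$. This gives the last claim. ∎

### B.3 Properties of accurate heads

**Lemma 7.** *Under Assumptions 1–3, put $q_0=Q(m/\sqrt2)$ and $\eta=\sqrt{\log L}/m$. Then $\operatorname{err}(u)=(1+o(1))Lq_0$.*

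*Further, let $f$ be an affine head with $\operatorname{err}(f)=O(Lq_0)$. For large $L$, its columns $w_i$ are distinct. Let $\vartheta_{ij}$ be the angle between $w_i-w_j$ and $\mu_i-\mu_j$, with $\vartheta_{ii}=0$, and let*
$$
d_{ij}=\frac{\langle w_i-w_j,\mu_i\rangle+b_i-b_j}{\|w_i-w_j\|}\qquad(i\ne j).
$$

*(a) $d_{ij}\ge(1-O(\eta^2))m/\sqrt2$.*

*(b) After a positive rescaling of $f$ and subtraction of a common vector from the $w_i$, we have $\|w_i-\omega_i\|=O(\eta)$ and $\sum_i(w_i-\omega_i)=0$. These operations preserve the ranking.*

*(c) $\operatorname{err}(f)\ge(1-o(1))\,Lq_0\operatorname{avg}\exp(m^2\sin^2\vartheta_{ij}/4)$.*

*Proof.* We treat $f$ first. If $w_i=w_j$, then $f_i-f_j$ is constant and $\operatorname{err}(f)\ge1/L$. This is impossible because $L^2q_0\to0$.

(a) Given ID class $i$, the event $f_j>f_i$ has probability $Q(d_{ij})\le L\operatorname{err}(f)=O(L^2q_0)$. Thus $d_{ij}>0$, and (G1) gives $d_{ij}^2\ge m^2/2-O(\log L)$.

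(b) The biases cancel in
$$
d_{ij}+d_{ji}=\|\mu_i-\mu_j\|\cos\vartheta_{ij}\le\sqrt2\,m\cos\vartheta_{ij}.\tag{10}
$$
By (a), $\vartheta_{ij}=O(\eta)$. Writing $l_{ij}=\|w_i-w_j\|$, Lemma 6 gives
$$
w_i-w_j=l_{ij}\left(\frac{\omega_i-\omega_j}{\sqrt2}+O(\eta)\right),
$$
with the error in Euclidean norm. Sum this identity around a triangle $i,j,h$, and take the inner product with $\omega_i$. Since $l_{jh}\le l_{ij}+l_{ih}$, we obtain $l_{ij}=(1+O(\eta))l_{ih}$.

Any two pairs are linked by at most two such comparisons. We can therefore rescale so that every $l_{ij}=\sqrt2+O(\eta)$. The vectors $w_i-\omega_i$ are then within $O(\eta)$ of one another, and subtracting their mean proves (b).

(c) By (b), the gaps $f_i-f_j$ and $f_i-f_h$ have class-conditional correlation $1/2+o(1)$ for distinct $i,j,h$. Given ID class $i$, the probability that both are negative is at most
$$
Q\!\left(\frac{d_{ij}+d_{ih}}{\sqrt{3+o(1)}}\right)\le e^{-(1/3-o(1))m^2}=o(q_0/L^2).
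$$
Bonferroni's inequality gives $\operatorname{err}(f)\ge L^{-1}\sum_{i\ne j}Q(d_{ij})-o(q_0)$. By convexity of $Q$ on $[0,\infty)$, (10) and (G1),
$$
\frac{Q(d_{ij})+Q(d_{ji})}2\ge Q\!\left(\frac{m\cos\vartheta_{ij}}{\sqrt2}\right)\ge q_0\,e^{m^2\sin^2\vartheta_{ij}/4}.
$$
This proves (c).

Finally, a union bound, (G1) and Assumption 3 give
$$
\operatorname{err}(u)\le\frac1L\sum_{i\ne j}Q\Big(\sqrt{(m^2-s_{ij}^2)/2}\Big)=(1+o(1))Lq_0.
$$
So (c) applies to $u$ itself, and supplies the matching lower bound. ∎
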